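# Sharp Asymptotics for the Best Map-Reduce Graph at Fixed Peak Computation Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasi, Günlü and Rajan describe a Multi-access Distributed Computing (MADC) model by a Map-Reduce Graph (MRG) and its shuffle by a Map-Reduce Array (MRA). They realize every MRA with computation load 1 by spending one mapper node per batch. We ask how many mapper nodes a given coding gain really needs. Consider all MRGs with $\Lambda$ mapper nodes in which each batch is mapped at most $r$ times and the reducer nodes lack, on average, at least a fraction $\delta$ of the batches. The number of reducer nodes, their degrees and the shuffling code are unrestricted. For fixed $r$ and $\delta$, we show that the largest coding gain is $(1+o(1))(1-\delta^{1/r})^r\Lambda^r/r!$. At the value of $\delta$ given by the Combinatorial Topology (CT) of degree $\alpha$, where $r\le\alpha<\Lambda-r$, it lies between $g=\binom{r+\alpha}{r}$ and $g\min\{e^{2r^2/\sqrt\Lambda},e\sqrt r\}$. It is therefore $(1+o(1))g$, uniformly in $\alpha$, when $r=o(\Lambda^{1/4})$. If only the average computation load $\bar r$ is fixed, we determine the leading term of the optimal communication load, constant included, provided that $(\bar r-1)/\delta$ is not an integer.

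**Index Terms.** Distributed computing, Map-Reduce graph, Map-Reduce array, converse bounds.

## I. Introduction

In the Map-Reduce framework [1], servers turn input files into intermediate values (IVs), exchange the IVs, and then evaluate the output functions. Li et al. [2] showed that mapping each file $r$ times allows a coded exchange that is $r$ times shorter than an uncoded one.

The MADC model of Brunero and Elia [3] separates mapper nodes from reducer nodes. In the CT, which was used earlier for coded caching [4], there is one reducer node for each set of $\alpha$ mapper nodes. The coding gain then rises to $\binom{r+\alpha}{r}-1$.

Sasi, Günlü and Rajan [5] introduced MRGs and MRAs to treat other topologies. They observed that one MRA corresponds to many MRGs, with different computation loads, degrees and numbers of mapper nodes. Their Theorem 2 selects the MRG with $r=1$, which has as many mapper nodes as the array has rows. Thus the computation load alone does not limit the gain. The array fixes the gain and the fraction of the data that the reducer nodes can access, and it is natural to ask how few mapper nodes are compatible with these two numbers.

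Earlier converses do not answer this. The one in [3] concerns the CT. In the caching setting, Brunero and Elia [6] raise the question of which topology gives the largest gain, and prove bounds averaged over ensembles of topologies. Yang et al. [7] compute bounds for a given topology. The closest result we know is combinatorial. Hunter, Milojević, Sudakov and Tomon [8, Theorem 1.10] proved a conjecture of Singer and Sudan on disjoint pairs of sets, and their theorem implies that the gain is at most $2^{O(\sqrt{\Lambda\ln(1/\delta)})}$ for $\delta<1-1/\Lambda$. This bound has an unspecified constant in the exponent and does not depend on $r$.

Our contributions are the following.

- We prove three converse bounds that hold for arbitrary MRGs and arbitrary, possibly nonlinear, shuffling schemes.
- For peak computation load $r=o(\Lambda^{1/4})$, we determine the largest gain up to a factor $1+o(1)$ at every CT point with $r\le\alpha<\Lambda-r$. For larger $r$, the gap at these points is at most $e\sqrt r$.
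- For a fixed average computation load $\bar r$ with $(\bar r-1)/\delta$ not an integer, we determine the optimal communication load up to a factor $1+o(1)$.
- As a by-product, we obtain the theorem of [8] in a form that is tight up to a factor depending only on $\delta$.

*Organization of this paper:* Section II gives the model and the known results that we use. Section III states the converse bounds. Sections IV and V apply them to the peak and the average computation load. The proofs of the theorems are in the appendices.

*Notation:* $[n]=\{1,\dots,n\}$. Logarithms and entropies are natural. Binomial coefficients with real arguments are defined through the Gamma function.

## II. Problem Definition

An MRG has $F$ batches of equal size, mapper nodes $j\in[\Lambda]$, and $K$ reducer nodes with equal shares of the output functions. Let $T_f\subseteq[\Lambda]$ be the set of mapper nodes that store batch $f$. Let $U_k\subseteq[\Lambda]$ be the set, possibly empty, of mapper nodes connected to reducer node $k$. Node $k$ can access batch $f$ when $T_f\cap U_k\ne\emptyset$. Otherwise we call the cell $(f,k)$ *open*. We assume that every batch is accessible to some reducer node and that some cell is open.

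The IVs of batch $f$ that node $k$ needs form a packet $v_{f,k}$. Each reducer node obtains all packets of the batches it can access and broadcasts a fixed-length function of them. From these packets and the broadcasts, node $k$ must recover every $v_{f,k}$, whatever the values of the packets. The communication load $L$ is the number of broadcast bits divided by the total length of the $KF$ packets.

**Definition 1 (Coding Gain).** The *uncoded load* $\delta\in(0,1)$ is the fraction of cells that are open. The *coding gain* of a scheme is $\delta/L$.

**Definition 2 (Computation Load).** The *peak* computation load is $\max_f|T_f|$ and the *average* computation load is $\frac1F\sum_f|T_f|$.

The definition in [5] is the average one. The two agree for all the families of MRGs constructed there.

**Definition 3 (Largest Gain).** $G(\Lambda,r,\delta)$ is the supremum of the coding gain over all schemes on all MRGs with $\Lambda$ mapper nodes, peak computation load at most $r$ and uncoded load at least $\delta$.

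### A. MRAs and the CT [3], [5]

In an MRA, the open cells are the integer entries. By [5, Theorem 1], a $g$-regular MRA gives $L=\delta/(g-1)$ on any MRG that realizes it. In the CT, the sets $T_f$ are all the $r$-subsets of $[\Lambda]$ and the sets $U_k$ are all the $\alpha$-subsets. Labelling each open cell by $T_f\cup U_k$ gives a $g$-regular MRA [5, Theorem 4], with

$$g=\binom{r+\alpha}{r},\qquad \delta_{\rm CT}=\prod_{i=0}^{r-1}\Big(1-\frac{\alpha}{\Lambda-i}\Big).\tag{1}$$

### B. The Acyclic Bound [9]

Given a linear order on the mapper nodes, write $T\prec U$ if every element of $T$ strictly precedes every element of $U$. This holds vacuously if either set is empty. Define

$$A=\max_{\text{orders}}\frac{|\{(f,k):T_f\prec U_k\}|}{KF},\qquad R=\max_{X\subseteq[\Lambda]}\frac{|\{(f,k):T_f\cap X=\emptyset,\ U_k\subseteq X\}|}{KF}.$$

The acyclic bound of index coding takes the following form.

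**Lemma 1.** Every scheme satisfies $L\ge A\ge R$.

*Proof.* Placing $X$ last shows that $A\ge R$. Now fix an order, and set to zero every packet $v_{f,k}$ with $T_f\not\prec U_k$. The sets $\{f:T_f\prec U_k\}$ are nested, so we can list the reducer nodes in such a way that these sets decrease. Every packet accessible to node $k$ is then either zero or wanted by an earlier node. Running the decoders in turn recovers all the remaining packets from the broadcasts alone. Hence $L\ge A$. ∎

**Remark 1.** If $|T_f|\le r$ and $|U_k|\le\alpha$ for all $f$ and $k$, a uniformly random order gives $\delta/A\le\binom{r+\alpha}{r}$. This is the standard permutation proof of Bollobás's inequality [10]. It does not suffice here. When mapper nodes have overlapping contents, a reducer node can have far more connections than in the CT without accessing more data. The order has to be adapted to the MRG.

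## III. Converse Bounds for Arbitrary MRGs

The three theorems below hold for any two lists of subsets $(T_f)$ and $(U_k)$ of $[\Lambda]$ with $0<\delta<1$. By Lemma 1, each of them bounds the coding gain. They are proved in Appendices A, B and C.

The first is sharp when the reducer nodes access much of the data.

**Theorem 1.** If the peak computation load is at most the integer $r\ge1$, then

$$\frac{\delta}{A}\le\prod_{i=1}^{r}\Big(e+\frac{\Lambda(1-\delta^{1/r})}{i}\Big).\tag{2}$$

The second is sharp when they access little of it.

**Theorem 2.** Let $0<\rho\le\beta$ be real numbers with $\Lambda(1-\delta)/\delta\le\rho\beta$. If the peak computation load is at most $\rho$, or if $\rho=\beta$, then

$$\frac{\delta}{A}\le\binom{\rho+\beta}{\rho}.$$

The third remains effective for large computation loads. For $a,b\ge0$ with $a+b\le1$, put

$$c(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b,$$

$$\iota(a,b)=(1-a-b)\ln(1-a-b)-(1-a)\ln(1-a)-(1-b)\ln(1-b).$$

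**Theorem 3.** Let $0<b_0\le a_0$, $a_0+b_0<1$ and $\ln(1/\delta)\le\Lambda\,\iota(a_0,b_0)$. If the peak computation load is at most $b_0\Lambda$, or if $a_0=b_0$, then

$$\frac{\delta}{R}\le e^{\Lambda c(a_0,b_0)}.$$

**Remark 2.** The proof of Theorem 2 builds an order from unions of random sets. Random unions were used to find cross-disjoint families in [8], following Alon and Frankl [11]. Bounding a covering probability by a correlation inequality is an idea from group testing [12]. The proof of Theorem 3 tracks the mutual information between two random sets, as Bottesch, Gavinsky and Klauck [13] do for the disjointness problem, and uses auxiliary variables of the kind introduced by Wyner [14].

## IV. Optimality of the Combinatorial Topology

Our main result combines the three bounds. It is proved, together with its corollaries, in Appendix D.

**Theorem 4.** Let $1\le r\le\alpha<\Lambda-r$ be integers, and let $g$ and $\delta_{\rm CT}$ be as in (1). Then

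$$g\ \le\ G(\Lambda,r,\delta_{\rm CT})\ \le\ g\cdot\min\big\{e^{2r^2/\sqrt\Lambda},\ e\sqrt r\big\}.$$

If $r=\alpha$, the same bounds hold for $G(\Lambda,\Lambda,\delta_{\rm CT})$, that is, with no limit on the computation load.

The MRA of the CT has gain $g-1$. It is therefore asymptotically optimal among all MRGs and all schemes at these points whenever $r=o(\Lambda^{1/4})$ and $g\to\infty$. The extra unit in the lower bound comes from adding one reducer node that is connected to every mapper node.

**Corollary 1.** For fixed $r\ge1$ and $\delta\in(0,1)$, as $\Lambda\to\infty$,

$$G(\Lambda,r,\delta)=(1+o(1))\,\frac{(1-\delta^{1/r})^r}{r!}\,\Lambda^r .$$

**Remark 3.** Consider a $g$-regular MRA in which a fraction $\delta$ of the entries are integers. By (2), every MRG that realizes it with peak computation load $r$ has

$$\Lambda\ge\frac{(r!\,(g-1))^{1/r}-er}{1-\delta^{1/r}}.$$

For fixed $r$ and $\delta$, the arrays of [5, Algorithm 1] meet this bound up to a factor $1+o(1)$ as $g\to\infty$.

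**Example 1.** Table I shows two cases with $\Lambda=1000$ and $r=2$. In both, the largest gain is determined to within 2%.

| $\alpha$ | $\delta_{\rm CT}$ | Lower bound on $G$ | Upper bound on $G$ |
|---|---|---|---|
| 4 | 0.9920 | 15 | 15.15 (Theorem 2) |
| 300 | 0.4898 | 45451 | 46277 (Theorem 1) |

*Table I: Bounds over all MRGs with 1000 mapper nodes and peak computation load 2.*

**Remark 4.** The hypothesis $r\le\alpha$ cannot be dropped. The CT with $\alpha=1$ has $g=r+1$ and $\delta_{\rm CT}=1-r/\Lambda$. The CT with both parameters equal to $\lfloor\sqrt r\rfloor$ has at least this uncoded load, and its gain is exponential in $\sqrt r$.

**Corollary 2.** Let $\delta\in(0,1)$ and $\kappa=\ln(1/\delta)$. Any two families of subsets of $[\Lambda]$ in which at least a fraction $\delta$ of the pairs are disjoint satisfy

$$R\ge\delta\,4^{-\sqrt{\kappa\Lambda}}.\tag{3}$$

For fixed $\delta$ and large $\Lambda$, this is tight up to a constant factor, and there is $c_\delta>0$ with

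$$c_\delta\,\Lambda^{-1/4}\,4^{\sqrt{\kappa\Lambda}}\le G(\Lambda,\Lambda,\delta)\le4^{\sqrt{\kappa\Lambda}}.$$

Inequality (3) sharpens the bound $R\ge2^{-O(\sqrt{\kappa\Lambda})}$ of [8]. The example showing tightness is Construction 2 of that paper.

## V. Average Computation Load

When only the average computation load is limited, it pays to map different batches different numbers of times. Theorem 1 still gives the exact constant, as we prove in Appendix E.

**Theorem 5.** Fix $\bar r>1$ and $\delta\in(0,1)$ such that $(\bar r-1)/\delta$ is not an integer, and let $m=\lceil(\bar r-1)/\delta\rceil$. Consider all MRGs with $\Lambda$ mapper nodes, average computation load at most $\bar r$ and uncoded load at least $\delta$. As $\Lambda\to\infty$, the infimum of $L$ is $(C+o(1))\Lambda^{-m}$, where

$$C=m!\,\inf\frac{wx}{(1-x^{1/m})^m}\in(0,\infty).$$

The infimum is over $w,w'\ge0$ and $0\le x<1$ such that

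$$w+w'\le1,\qquad wx+w'\ge\delta,\qquad 1+(m-1)w+mw'\le\bar r.\tag{4}$$

**Example 2.** For $\bar r=2$ and $\delta=0.3$, the optimal load has order $\Lambda^{-4}$. With peak computation load 2, it has order $\Lambda^{-2}$. The peak constraint in Theorem 4 is therefore essential.

## VI. Conclusion

For fixed peak computation load and fixed uncoded load, we determined the largest coding gain of any MRG up to a factor $1+o(1)$, and the CT attains it. Several questions remain open. We do not know whether $G(\Lambda,r,\delta_{\rm CT})=g$ exactly for all $r\le\alpha$, or even whether the factor $e\sqrt r$ can be replaced by a constant. Theorem 5 leaves out the integer case. We also placed no limit on $K$ and $F$, and the optimum under such limits is unknown.

## Appendix A: Proof of Theorem 1

Fix $p>1$ and put

$$q=\frac{p}{p-1},\qquad\gamma=\Lambda\max_{0\le a\le1}a(1-a)^{p-1},\qquad \omega_n=\prod_{i=1}^{n}\Big(1+\frac\gamma i\Big)^{-1}.$$

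We prove a weighted statement. Give the rows $f$ and the columns $k$ arbitrary positive weights $\nu_f$ and $\mu_k$, and let all sets lie in a ground set $V$ with $|V|\le\Lambda$. Let $A$ be the maximum, over orders of $V$, of $\sum_{T_f\prec U_k}\nu_f\mu_k$. For a vector $z\ge0$ with $\sum_k\mu_kz_k^q\le1$, define

$$x_f=\sum_{k:\,(f,k)\text{ open}}\mu_kz_k,\qquad\Psi(z)=\sum_f\nu_f\,\omega_{|T_f|}\,x_f^p .$$

**Claim.** $A\ge\Psi(z)$ for every such $z$.

We use induction on $|V|$, keeping $\gamma$ fixed. A row with $T_f=\emptyset$ contributes $\nu_f\sum_k\mu_k$ under every order. By Hölder's inequality this is at least $\nu_fx_f^p$, so such rows may be discarded. This also settles the case $V=\emptyset$.

Assume now that every $T_f$ is nonempty and that $z$ maximizes $\Psi$. We may assume $\Psi(z)>0$, so $\sum_k\mu_kz_k^q=1$. Define a probability distribution on the open cells by

$$P(f,k)=\frac{\nu_f\,\omega_{|T_f|}\,x_f^{p-1}\,\mu_kz_k}{\Psi(z)}.$$

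Its row marginal is $\nu_f\omega_{|T_f|}x_f^p/\Psi(z)$. Its column marginal is proportional to $z_k\,\partial\Psi/\partial z_k$. By the Lagrange condition at the coordinates with $z_k>0$, the column marginal is therefore $\mu_kz_k^q$.

Since $\sum_{j\in V}\mathbb E_P[\mathbf 1_{j\in T_f}/|T_f|]=1$, some $j$ satisfies

$$\mathbb E_P\big[\mathbf 1_{j\in T_f}/|T_f|\big]\ge1/\Lambda .$$

Put $a=P(j\in U_k)$ and $a_f=P(j\in U_k\mid f)$. Then $a_f=0$ whenever $j\in T_f$, and so $a<1$.

Place $j$ first in the order. Delete the columns with $j\in U_k$, and delete $j$ from every $T_f$. A cell counted by an order of this smaller system is also counted in the original system. On the remaining columns, the vector $z'=(1-a)^{-1/q}z$ satisfies $\sum_k\mu_kz_k'^q=1$. It gives $x'_f=(1-a)^{-1/q}(1-a_f)x_f$. The induction hypothesis and Jensen's inequality now yield

$$\begin{aligned}\frac{A}{\Psi(z)}&\ge(1-a)^{1-p}\,\mathbb E_P\Big[\Big(1+\frac{\gamma\mathbf 1_{j\in T_f}}{|T_f|}\Big)(1-a_f)^p\Big]\\&=(1-a)^{1-p}\Big(\mathbb E_P(1-a_f)^p+\gamma\,\mathbb E_P\frac{\mathbf 1_{j\in T_f}}{|T_f|}\Big)\\&\ge(1-a)^{1-p}\big((1-a)^p+a(1-a)^{p-1}\big)=1.\end{aligned}$$

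This proves the claim.

Take $\nu_f=1/F$, $\mu_k=1/K$ and $z\equiv1$. The $x_f$ have mean $\delta$ and $\omega_n$ is decreasing, so $A\ge\omega_r\delta^p$. Choose $t=1-\delta^{1/r}$ and $p=1/t$. Then $\gamma=\Lambda t(1-t)^{p-1}$, and

$$\frac\delta A\le(1-t)^{r(1-p)}\prod_{i=1}^r\Big(1+\frac\gamma i\Big)=\prod_{i=1}^r\Big((1-t)^{1-p}+\frac{\Lambda t}{i}\Big).$$

Finally, $(1-t)^{1-p}=(1+\frac1{p-1})^{p-1}\le e$. ∎

## Appendix B: Proof of Theorem 2

Let $B=\binom{\rho+\beta}{\rho}$. The Beta integral gives

$$\int_0^\infty e^{-s}(1-e^{-s/\beta})^\rho\,ds=\frac1B.\tag{5}$$

Hence $\varphi(s)=Be^{-s}(1-e^{-s/\beta})^\rho$ is a probability density. Define

$$\chi(y)=-\int_0^\infty\varphi(s)\ln(1-e^{-s/y})\,ds .$$

We use the convention $e^{-s/0}=0$, so that $\chi(0)=0$.

### A. A Tangent Inequality

Put $\xi=\chi'(\beta)>0$ and $\eta=\chi(\beta)-\beta\xi$. We show that $\eta\ge0$, that $\eta=0$ if $\rho=\beta$, and that

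$$\chi(y)\le\eta+\xi y\quad\text{for all }y\ge0.\tag{6}$$

Let $\psi=\Gamma'/\Gamma$. Logarithmic differentiation of (5) in $\rho$ and in $\beta$ gives

$$\chi(\beta)=\psi(\rho+\beta+1)-\psi(\rho+1),\qquad\rho\xi=\psi(\rho+\beta+1)-\psi(\beta+1).$$

Thus $\chi(\beta)/\beta$ and $\xi$ are slopes of chords of the concave function $\psi$. The chords have the same right endpoint and horizontal lengths $\beta\ge\rho$. This proves both statements about $\eta$.

The derivative of $(\chi(y)-\eta)/y$ has the sign of

$$J(y)=\int_0^\infty u(v)\,\varphi(yv)\,dv,\qquad u(v)=\eta+\frac{v}{e^v-1}+\ln(1-e^{-v}),$$

and $J(\beta)=0$ by the choice of $\eta$. The derivative $u'(v)$ has the sign of $2-2e^{-v}-v$, so $u$ first increases and then decreases. Also $u(0+)=-\infty$ and $u(\infty)=\eta\ge0$. Hence there is $v_0$ with $u<0$ on $(0,v_0)$ and $u>0$ on $(v_0,\infty)$.

We apply the standard single-crossing argument [15]. The function

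$$\frac{s\varphi'(s)}{\varphi(s)}=-s+\rho\,\frac{s/\beta}{e^{s/\beta}-1}$$

is decreasing. So $Q(v)=\varphi(yv)/\varphi(\beta v)$ is increasing in $v$ if $y<\beta$ and decreasing if $y>\beta$. Since $J(\beta)=0$,

$$J(y)=\int_0^\infty u(v)\big(Q(v)-Q(v_0)\big)\varphi(\beta v)\,dv .$$

This is nonnegative for $y<\beta$ and nonpositive for $y>\beta$. Thus $(\chi(y)-\eta)/y$ is largest at $y=\beta$, where it equals $\xi$. This proves (6).

### B. The Random Order

Give the batches independent exponential clocks of rate $1/F$. The time of mapper node $j$ is the earliest clock among the batches it stores, or $\infty$ if it stores none. Order the mapper nodes by their times, breaking ties arbitrarily.

Fix a column $k$. Let $m_k$ be the fraction of batches with $T_f\cap U_k\ne\emptyset$. Let $q_{k,j}$ be the fraction of batches with $j\in T_f$ and $T_f\cap U_k=\emptyset$. When $q_{k,j}>0$, put $y_{k,j}=m_k/q_{k,j}$.

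The earliest time $\sigma$ of a node in $U_k$ is exponential with rate $m_k$. It is independent of the clocks of the batches with $T_f\cap U_k=\emptyset$. Let $(f,k)$ be open. Then $T_f\prec U_k$ holds if every $j\in T_f$ stores one of those batches with a clock earlier than $\sigma$.

Harris's inequality [16] states that decreasing events of independent random variables are positively correlated. Applying it conditionally on $\sigma$ gives

$$\Pr(T_f\prec U_k)\ge\int_0^\infty e^{-s}\prod_{j\in T_f}\big(1-e^{-s/y_{k,j}}\big)\,ds.$$

If $m_k=0$, both sides equal 1. Write the integral as an expectation under $\varphi$. Jensen's inequality and (6) give

$$\ln\Pr(T_f\prec U_k)\ge-\ln B+\rho\chi(\beta)-\eta|T_f|-\xi\sum_{j\in T_f}y_{k,j}.\tag{7}$$

Now choose $(f,k)$ uniformly among the open cells. Then

$$\mathbb E\sum_{j\in T_f}y_{k,j}=\frac1{\delta K}\sum_k\sum_{j:\,q_{k,j}>0}q_{k,j}\,y_{k,j}\le\frac{\Lambda(1-\delta)}{\delta}\le\rho\beta .$$

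Under either hypothesis of the theorem, $\eta|T_f|\le\eta\rho$. Since $\chi(\beta)=\eta+\xi\beta$, the right side of (7) has mean at least $-\ln B$. A second use of Jensen's inequality gives $A\ge\delta\,\mathbb E\Pr(T_f\prec U_k)\ge\delta/B$. ∎

## Appendix C: Proof of Theorem 3

### A. A Single-Letter Inequality

Let $W(s)=\ln s+\lambda\ln(1-s)$, with $\lambda>0$ chosen so that $W(a_0)=W(a_0+b_0)$. The function $W$ is strictly concave, and its maximizer $s^*$ lies in $(a_0,a_0+b_0)$. Hence $\eta=W(a_0)-W(b_0)$ is nonnegative, and it is zero if $a_0=b_0$.

We claim that $\Phi(a,b)=c(a,b)-\lambda\iota(a,b)-\eta b$ is maximized at $(a_0,b_0)$. Its partial derivatives are

$$\Phi_a=W(a+b)-W(a),\qquad\Phi_b=W(a+b)-W(b)-\eta .$$

On the two axes, $\Phi\le0$. For $0<a<1$ we have $\Phi(a,0)=0$ and $\Phi_b\to+\infty$ as $b\to0$, so the maximum is positive. Off the axes, $\Phi_a\to-\infty$ as $a+b\to1$. The maximum is therefore interior.

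An interior critical point has $W(a)=W(a+b)$, so $a<s^*<a+b$. It also has $W(a)-W(b)=\eta\ge0$. This forces $b\le a$, because $a<b<a+b$ would give $W(b)>W(a)$. Along the curve $W(a)=W(a+b)$, the value of $b$ decreases as $a$ increases. So $W(a)-W(b)$ is strictly increasing on the part of the curve with $b\le a$. Hence $(a_0,b_0)$ is the only interior critical point, which proves the claim.

### B. Construction of the Set $X$

Let $(f,k)$ be a uniformly random open cell. Then $H(f,k)=\ln(\delta KF)$, and so $I(f;k)\le\ln(1/\delta)$.

We generate bits $X_1,\dots,X_\Lambda$ in turn. Given $X_{<j}$, put

$$a_j=\Pr(j\in U_k\mid X_{<j}),\qquad b_j=\Pr(j\in T_f\mid X_{<j}),\qquad\theta_j=\frac{a_j}{a_j+b_j},$$

with $\theta_j=0$ if $a_j+b_j=0$. Set $X_j=1$ if $j\in U_k$ and $X_j=0$ if $j\in T_f$. Otherwise let $X_j$ be a fresh Bernoulli$(\theta_j)$ bit.

The set $X=\{j:X_j=1\}$ contains $U_k$ and avoids $T_f$. Hence $H(f,k\mid X)\le\ln(RKF)$, and

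$$\ln(\delta/R)\le I(f,k;X).\tag{8}$$

Condition on a value of $X_{<j}$. The bit $X_j$ is Bernoulli$(\theta_j)$. With $h$ the binary entropy, it follows that

$$I(f,k;X_j)=(a_j+b_j)\,h(\theta_j)=c(a_j,b_j).$$

Let $Y=\mathbf 1_{j\in T_f}$ and $Z=\mathbf 1_{j\in U_k}$. The bit $X_j$ depends on $(f,k)$ only through $(Y,Z)$. Each value of $X_j$ makes $Y$ or $Z$ constant, so $I(Y;Z\mid X_j)=0$. Still under the conditioning, we obtain

$$\begin{aligned}I(f;k)-I(f;k\mid X_j)&=I(f;X_j)+I(k;X_j)-I(f,k;X_j)\\&\ge I(Y;X_j)+I(Z;X_j)-I(Y,Z;X_j)\\&=I(Y;Z)=\iota(a_j,b_j).\end{aligned}$$

Averaging over $X_{<j}$ and summing over $j$ gives

$$I(f,k;X)=\sum_j\mathbb E\,c(a_j,b_j),\qquad\sum_j\mathbb E\,\iota(a_j,b_j)\le\ln\frac1\delta,\qquad\sum_j\mathbb E\,b_j=\mathbb E|T_f|.$$

By the single-letter inequality,

$$I(f,k;X)\le\Lambda c(a_0,b_0)+\lambda\Big(\ln\frac1\delta-\Lambda\iota(a_0,b_0)\Big)+\eta\big(\mathbb E|T_f|-\Lambda b_0\big).$$

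The last two terms are nonpositive under either hypothesis, and (8) completes the proof. ∎

## Appendix D: Proof of Theorem 4 and Its Corollaries

### A. Lower Bound

Take the CT with $n$ copies of each reducer node. Add one reducer node connected to every mapper node, and $\lceil\delta_{\rm CT}/(1-\delta_{\rm CT})\rceil$ reducer nodes connected to none. The uncoded load is at least $\delta_{\rm CT}$.

For each copy and each $(r+\alpha)$-set $S$, the fully connected node broadcasts the XOR of the $g$ packets whose cells satisfy $T_f\cup U_k=S$. Each intended receiver can access the other $g-1$ packets. The unconnected nodes are served without coding. The gain tends to $g$ as $n\to\infty$.

### B. The Factor $e\sqrt r$

Consider an MRG with $\delta\ge\delta_{\rm CT}$. By (1),

$$\ln\frac1\delta\le\sum_{i=0}^{r-1}\ln\frac{\Lambda-i}{\Lambda-\alpha-i}\le\int_0^r\ln\frac{\Lambda-x}{\Lambda-\alpha-x}\,dx=\Lambda\,\iota\Big(\frac\alpha\Lambda,\frac r\Lambda\Big).$$

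The sequence $s_n=n!\,e^n/n^n$ is increasing and satisfies $s_n\le e\sqrt n$. Theorem 3 therefore bounds the gain by

$$\frac{(r+\alpha)^{r+\alpha}}{r^r\alpha^\alpha}=g\,\frac{s_rs_\alpha}{s_{r+\alpha}}\le e\sqrt r\,g .$$

If $r=\alpha$, this uses no limit on the computation load.

### C. The Factor $e^{2r^2/\sqrt\Lambda}$

If $r>\sqrt\Lambda/2$, then $e\sqrt r\le e^r\le e^{2r^2/\sqrt\Lambda}$ and we are done. Assume that $r\le\sqrt\Lambda/2$.

*Case $\alpha\ge\sqrt\Lambda$.* By (1), $\Lambda(1-\delta^{1/r})\le\alpha\Lambda/(\Lambda-r+1)\le\alpha+r-1$. Theorem 1 bounds the gain by

$$g\prod_{i=1}^r\frac{\alpha+r-1+ei}{\alpha+i}\le g\exp\Big(\sum_{i=1}^r\frac{r-1+2i}{\alpha}\Big)=g\,e^{2r^2/\alpha}\le g\,e^{2r^2/\sqrt\Lambda}.$$

*Case $\alpha<\sqrt\Lambda$.* Put $x=r\alpha/\Lambda\le1/2$. The union bound gives $1-\delta_{\rm CT}\le x$, so $\Lambda(1-\delta)/\delta\le r\alpha(1+2x)$. Theorem 2 with $\rho=r$ and $\beta=\alpha(1+2x)$ bounds the gain by

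$$g(1+2x)^r\le g\,e^{2r^2\alpha/\Lambda}\le g\,e^{2r^2/\sqrt\Lambda}.$$

If $r=\alpha$ and the computation load is unrestricted, we are in the second case, and we take $\rho=\beta=r(1+x)$ instead. The function $4^{-t}\binom{2t}{t}=\frac1\pi\int_0^\pi|\cos\theta|^{2t}d\theta$ is decreasing. So the gain is at most $4^{rx}g\le g\,e^{2r^2/\sqrt\Lambda}$. ∎

### D. Proof of Corollary 1

The upper bound follows from (2), whose right side decreases in $\delta$. For the lower bound, take the CT with $\alpha=\lfloor(1-\delta^{1/r})(\Lambda-r)\rfloor$. By (1), $\delta_{\rm CT}\ge\delta$, and its gain is $(1+o(1))\alpha^r/r!$. ∎

### E. Proof of Corollary 2

Let $\delta'\ge\delta$ be the actual fraction of disjoint pairs. It suffices for both converse statements to show that $\delta'/R\le4^{\sqrt{\kappa\Lambda}}$. This is trivial if $\delta'=1$.

We have $\iota(a,b)=\int_0^a\int_0^b\frac{dv\,du}{1-u-v}\ge ab$. If $\kappa<\Lambda/4$, apply Theorem 3 with $a_0=b_0=\sqrt{\kappa/\Lambda}$, for which $c(a_0,b_0)=a_0\ln4$. If $\kappa\ge\Lambda/4$, every open cell is counted by one of the $2^\Lambda\le4^{\sqrt{\kappa\Lambda}}$ sets $X$, and the bound follows.

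For tightness, take the CT with $r=\alpha=\lfloor\sqrt{\kappa\Lambda}-\kappa\rfloor$. Then $\ln(1/\delta_{\rm CT})\le r^2/(\Lambda-2r)\le\kappa$, and

$$R\le\max_{0\le t\le1}t^r(1-t)^r=4^{-r}\le4^{\kappa+1}\,4^{-\sqrt{\kappa\Lambda}}.$$

Its gain is $\binom{2r}{r}-1\ge4^r/(4\sqrt r)$. ∎

## Appendix E: Proof of Theorem 5

By assumption, $(m-1)\delta<\bar r-1<m\delta$. The constraints (4) are met by $w'=0$, $w$ slightly above $\delta$, and $x=\delta/w$. They also imply $wx\ge\delta-(\bar r-1)/m>0$. Hence $0<C<\infty$.

### A. Converse

Consider a sequence of MRGs and schemes with $\Lambda\to\infty$ along which $\Lambda^mL$ is bounded. Let $w_i$ be the fraction of rows with $|T_f|=i$, and let $x_i$ be the fraction of open cells in these rows. We have $w_0=0$. Applying Theorem 1 to these rows alone and using Lemma 1 gives

$$L\ge w_ix_i\prod_{l=1}^i\Big(e+\frac{\Lambda(1-x_i^{1/i})}{l}\Big)^{-1}.\tag{9}$$

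For $i<m$, this forces $w_ix_i\to0$.

Pass to a subsequence along which $(w_m,\sum_{i>m}w_i,x_m)$ converges to some $(w,w',x)$. The limit satisfies (4), so $wx>0$. By (9) with $i=m$, the value $x=1$ would make $\Lambda^mL$ unbounded. Thus $x<1$, and (9) gives $\liminf\Lambda^mL\ge C$.

### B. Achievability

Take a triple satisfying (4). Increase $x$ slightly, and then lower $w$ and $w'$ to nearby rational values. We may thus assume that $wx+w'>\delta$, with an arbitrarily small change in the objective.

Let $\epsilon=1/(4m+4)$. Split the mapper nodes into a single node, a small group of $\lceil\Lambda^{1-\epsilon}\rceil$ nodes, and a large group containing the rest. Assign the files as follows, repeating rows so that all batches have equal size.

1. A fraction $w$ is placed on the large group as in the CT with computation load $m$.
2. A fraction $w'$ is placed on the small group as in the CT with computation load $m+1$.
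3. The remaining files are placed on the single node.

Put $\alpha=\lfloor(1-x^{1/m})\Lambda\rfloor$ and $\alpha'=\lfloor\Lambda^{1-2\epsilon}\rfloor$. Take one reducer node for each pair consisting of an $\alpha$-subset of the large group and an $\alpha'$-subset of the small group. Connect it to both subsets and to the single node.

The average computation load is $1+(m-1)w+mw'\le\bar r$. By (1), the uncoded load tends to $wx+w'>\delta$. For each of the two groups, the reducer nodes split into disjoint copies of a CT. Running the MRA scheme in every copy gives

$$L=\frac{(1+o(1))\,wx}{\binom{m+\alpha}{m}-1}+\frac{(1+o(1))\,w'}{\binom{m+1+\alpha'}{m+1}-1}=\frac{(1+o(1))\,m!\,wx}{(1-x^{1/m})^m\Lambda^m}+O(\Lambda^{-m-1/2}).$$

Taking the infimum over the triples completes the proof. ∎
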